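\documentclass[leqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt,leftmargin=*}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PC}{\mathbb{P}_{C_1}}
\newcommand{\Lu}{\mathcal{L}^{u}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\pp}[1]{\left[#1\right]}
\newcommand{\set}[1]{\left\lbrace#1\right\rbrace}
\newcommand{\scal}[1]{\left\langle#1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Duality for a Relaxed Control Problem With $\LL^\infty$ Cost and Jump Dynamics}
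\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goreac, Li and Wang showed that the relaxed value of a discounted $\LL^\infty$ control problem with compound Poisson jumps is the supremum of the regular subsolutions of a family of Hamilton-Jacobi integro-differential equations. We give a short proof of this theorem. One separation argument provides a compactly supported barrier function, and the Laplace transforms in time of this function provide all the subsolutions that are needed. The argument uses no trajectories, viscosity solutions or mollification. It applies to compact control sets, bounded continuous drifts, continuous jump coefficients having a majorant with finite fourth moment, and lower semi-continuous costs with positive infimum. As in the original statement, the jump intensity is normalized to be less than $1$.
\end{abstract}

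\noindent\textbf{Keywords:} running maximum; occupation measures; duality; barrier function; jump dynamics.

\noindent\textbf{MSC2020:} 49N15; 90C05; 93E20; 60J76.

\section{Introduction}

In a number of applications, a control policy is judged by the peak of an index rather than by its average. Motivated by the reputation of an insurer of cyber risks, Goreac, Li and Wang \cite{GLW} study such a criterion for the dynamics
\begin{equation}\label{SDE}
dX(t)=f\pr{X(t),u(t)}dt+\int_\R g\pr{X(t-),u(t),y}N(dt,dy),\qquad X(0)=x_0,
\end{equation}
where $N$ is a Poisson random measure with compensator $\lambda\PC(dy)dt$. The cost is the essential supremum of $e^{-ht}L(X(t))$ over time and randomness. The discount $a=e^{-ht}$ is treated as an additional state, and controls are replaced with probability measures in the variables $(a,x,u)$. This leads to the relaxed value function
\begin{equation}\label{V}
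V(x_0):=\inf_{\gamma\in\Theta(1,x_0)}\norm{aL(x)}_{\LL^\infty(d\gamma)},
\end{equation}
where $\Theta(1,x_0)$ is defined by the linear constraints recalled in \eqref{Theta}. The main duality result \cite[Theorem 7]{GLW} identifies $V(x_0)$ with the supremum of $\psi(x_0)$ over the positive regular functions $\psi$ such that, for some $q>1$, the power $\psi^q$ is a subsolution of the Hamilton-Jacobi equation with running cost $L^q$ and discount $1+qh$.

\medskip
\noindent\textbf{Mathematical Context.} The approximation of a maximum cost by $\LL^q$ costs goes back to Barron and Ishii \cite{BI}. It was combined with occupation measures, for deterministic systems, in \cite{GSinf}. Primal and dual linear formulations of discounted problems with jumps are obtained in \cite{GSpdmp} from viscosity theory \cite{Soner} and Krylov's shaking of coefficients \cite{Krylov}. The proof in \cite{GLW}, which is the only earlier proof known to us, belongs to this line of work.

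An older approach produces regular subsolutions by convex duality between measures and test functions; see \cite{Vermes} for piecewise deterministic processes, \cite{FV} for diffusions and \cite{Vinter} for deterministic systems. In the same spirit, Prajna and Rantzer \cite{PR} obtain \emph{barrier certificates} for safety properties from the infeasibility of a dual linear problem. We follow this approach. It does not suffice by itself, since the multipliers it produces are arbitrary functions of $(a,x)$, while the theorem asks for the particular form $a^q\psi^q(x)$. Our observation is that a truncation followed by a Laplace transform achieves this form, at the price of a multiplicative constant independent of $q$. After taking $q$-th roots, the constant disappears in the limit.

\subsection{Main Objectives and Structure of the Paper}

\noindent\textbf{Objectives}

\smallskip
Our aim is a self-contained proof of \cite[Theorem 7]{GLW}, stated below as Theorem \ref{ThMain}. One inequality is immediate. For the other one, we fix a level $0<r<V(x_0)$ and proceed as follows.
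\begin{enumerate}
\item No measure in $\Theta(1,x_0)$ is carried by $\set{0\le aL(x)\leq r}$. Separation turns this fact into a compactly supported barrier $F(t,x)\geq0$ (Proposition \ref{PropBarrier}).
\item For every $q>1$, the function $\int_0^\infty e^{(1+qh)t}F(t,x)dt$ gives, after normalization, an admissible $\psi_q$ with $\psi_q(x_0)\geq c^{1/q}r$, where $c>0$ does not depend on $q$ (Proposition \ref{PropLaplace}).
\end{enumerate}

\smallskip
\noindent For comparison, the proof in \cite{GLW} introduces the value functions $V_q$ of the $\LL^q$ control problems for \eqref{SDE} and relies on:
\begin{enumerate}[label=(\alph*)]
\item stability and moment estimates for the original and the shaken trajectories \cite[Proposition 2]{GLW};
\item the identification of the relaxed and the original integral control problems \cite[Theorem 4]{GLW}, taken from \cite{GSpdmp};
\item the viscosity characterization of $V_q^q$ and of its shaken counterparts, and the mollification of the latter \cite[Theorem 8]{GLW};
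\item a passage to the limit along optimal measures \cite[Proposition 10]{GLW}.
\end{enumerate}
None of these is used here. Besides calculus and elementary measure theory, we need Prokhorov's theorem and the separation of a point from a closed convex set in a Euclidean space. As a by-product, the Lipschitz conditions on $f$, $g$ and $L$ and the upper bound on $L$ are removed, and every $h>0$ is allowed.

\medskip
\noindent\textbf{Structure of the paper}

\smallskip
Section \ref{SecRelax} gives the assumptions on the dynamics, the set of constraints and one elementary estimate. The theorem is stated and proved in Section \ref{SecMain}, which ends with comments on its scope. The elementary estimate is checked in the Appendix.

\subsection{Notations}

We follow \cite{GLW}, but omit the bars over states and controls.
\begin{itemize}
\item We write $\R_+=[0,\infty)$ and $s^+=\max\set{s,0}$. An infimum over the empty set is $+\infty$.
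\item $C_b^1$ denotes the real-valued $C^1$ functions that are bounded and have bounded gradient.
\item For a complete separable metric space $S$, the set $\mathcal P(S)$ of Borel probability measures carries the topology of weak convergence. This topology is metrizable, and Prokhorov's theorem states that closed tight subsets of $\mathcal P(S)$ are compact \cite{Bill}.
\end{itemize}

\section{The Relaxed Framework}\label{SecRelax}

\subsection{Dynamics and Linear Constraints}

The system \eqref{SDE} only enters through its coefficients, on which we impose the following conditions.

\begin{ass}\label{AssDyn}\leavevmode
\begin{enumerate}
\item The control set $U$ is a non-empty compact metric space, $\PC$ is a probability measure on $\R$, $0\leq\lambda<1$ and $h>0$.
\item The function $f:\R^m\times U\to\R^m$ is continuous and $\abs f\leq\norm f_0<\infty$.
\item The function $g:\R^m\times U\times\R\to\R^m$ is continuous and $\abs{g(x,u,y)}\leq\norm g_0(y)$ for all $(x,u,y)$, where $\norm g_0(\cdot)\in\LL^4(\PC)$.
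\end{enumerate}
\end{ass}

The normalization $\lambda<1$ is the one made in \cite[Section 3.3]{GLW}; see also Section \ref{SecScope}. The infinitesimal generator is
\[
\Lu w(x):=\scal{f(x,u),\nabla w(x)}+\lambda\int_\R\pp{w\pr{x+g(x,u,y)}-w(x)}\PC(dy).
\]
On functions of $(a,x)$ or $(t,x)$, it acts in the variable $x$. From now on, $x_0\in\R^m$ is fixed, and we set
\begin{align*}
\B\phi(a,x,u)&:=\phi(1,x_0)-\phi(a,x)-ha\,\partial_a\phi(a,x)+\Lu\phi(a,x),\\
k&:=\frac2{1-\lambda},\qquad M:=k^2\pp{\abs{x_0}^4+5^4\pr{\norm f_0^4+\int_\R\norm g_0^4(y)\PC(dy)}}.
\end{align*}
The operator $\B$ is linear and vanishes on constants. If $\phi\in C_b^1(\R^{m+1})$, then $\B\phi$ is bounded on $[-1,1]\times\R^m\times U$, and it is continuous by dominated convergence. With these notations, the definition in \cite[Eq. (15)]{GLW} reads
\begin{equation}\label{Theta}
\begin{split}
\Theta(1,x_0):=\Big\{\gamma\in\mathcal P\pr{[-1,1]\times\R^m\times U}:\ &\int\B\phi\,d\gamma=0,\ \forall\phi\in C_b^1(\R^{m+1});\\
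&\int\abs x^4d\gamma\leq M\Big\}.
\end{split}
\end{equation}

\subsection{A Basic Estimate}

Since $\norm g_0\in\LL^4(\PC)$, the operator $\B$ can also be applied to the unbounded function $\ell(a,x):=\abs x^4$. The next inequality will let us absorb the moment constraint into a test function.

\begin{proposition}\label{PropLyap}
Under Assumption \ref{AssDyn}, one has $k\,\B\ell(a,x,u)\leq M-\abs x^4$ for all $(a,x,u)$.
\end{proposition}

This is the pointwise form of the computation behind \cite[Proposition 2, assertion 3]{GLW}. Its short proof is given in the Appendix.

\section{Duality for the Running Maximum Problem}\label{SecMain}

\subsection{Statement of the Main Result}

\begin{ass}\label{AssL}
The cost $L:\R^m\to\R_+$ is lower semi-continuous and $\underline L:=\inf L>0$.
\end{ass}

Assumptions \ref{AssDyn} and \ref{AssL} follow from the standing hypotheses of \cite{GLW} (Assumptions 3.1 and 4.1 there, together with $\lambda<1$). The value $V(x_0)\in[0,\infty]$ is given by \eqref{V}. In \cite{GLW}, the infimum is taken over the $(a,x)$-marginals of the measures in $\Theta(1,x_0)$. This is the same quantity, because the cost does not depend on $u$.

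For $q>1$, let $\Sub_q$ be the family of positive functions $\psi\in C_b^1(\R^m)$ such that, for all $(x,u)\in\R^m\times U$,
\begin{equation}\label{Constr}
\begin{split}
0\leq{}&-\frac{1+hq+\lambda}q\psi(x)+\scal{f(x,u),\nabla\psi(x)}+\frac1q\pr{\frac{L(x)}{\psi(x)}}^q\psi(x)\\
&+\frac\lambda q\int_\R\pp{\frac{\psi\pr{x+g(x,u,y)}}{\psi(x)}}^q\PC(dy)\,\psi(x).
\end{split}
\end{equation}
Multiplication by $q\psi^{q-1}(x)$ shows that \eqref{Constr} is equivalent to the following linear inequality for $w=\psi^q$:
\begin{equation}\label{Lin}
\Lu w(x)-(1+qh)w(x)\geq-L^q(x),\qquad\forall(x,u)\in\R^m\times U.
\end{equation}
The constant $w=\underline L^q/(1+qh)$ satisfies \eqref{Lin}, so $\Sub_q$ is non-empty.

\begin{theorem}\label{ThMain}
Let Assumptions \ref{AssDyn} and \ref{AssL} hold. Then, for every $x_0\in\R^m$,
\begin{equation}\label{Dual}
V(x_0)=\sup\set{\psi(x_0):\ \psi\in\Sub_q\textnormal{ for some }q>1}=\lim_{q\to\infty}\ \sup_{\psi\in\Sub_q}\psi(x_0).
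\end{equation}
\end{theorem}

\begin{proof}
Let $d_q:=\sup_{\psi\in\Sub_q}\psi(x_0)>0$. Proposition \ref{PropWeak} gives $d_q\leq V(x_0)$ for every $q>1$. Propositions \ref{PropBarrier} and \ref{PropLaplace} give $\liminf_{q\to\infty}d_q\geq r$ for every $0<r<V(x_0)$.
\end{proof}

\begin{remark}
The first equality in \eqref{Dual} is \cite[Theorem 7]{GLW}. The sign of $\psi$ is not specified there, but \eqref{Constr} only makes sense if $\psi$ does not vanish. Such a function has constant sign, and negative candidates cannot change a positive supremum.
\end{remark}

We now prove the three propositions, with Assumptions \ref{AssDyn} and \ref{AssL} in force.

\subsection{Step 1. Subsolutions Are Lower Bounds}

This step is the usual weak duality computation, which also appears in the proof of \cite[Theorem 8]{GLW}.

\begin{proposition}\label{PropWeak}
If $q>1$, $\psi\in\Sub_q$ and $\gamma\in\Theta(1,x_0)$, then
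\[
\psi(x_0)\leq\norm{aL(x)}_{\LL^q(d\gamma)}\leq\norm{aL(x)}_{\LL^\infty(d\gamma)}.
\]
\end{proposition}

\begin{proof}
Let $w:=\psi^q\in C_b^1(\R^m)$. As $q>1$, there is $\phi\in C_b^1(\R^{m+1})$ such that $\phi(a,x)=\abs a^qw(x)$ for $\abs a\leq1$. For these values of $a$, \eqref{Lin} yields
\[
\B\phi=w(x_0)+\abs a^q\pp{\Lu w-(1+qh)w}\geq w(x_0)-\abs a^qL^q.
\]
Integrating with respect to $\gamma$ gives the first inequality. The second one holds because $\gamma$ is a probability measure.
\end{proof}

\subsection{Step 2. A Barrier Below the Value}

\begin{proposition}\label{PropBarrier}
Let $0<r<V(x_0)$. There exists a compactly supported $C^1$ function $F:\R_+\times\R^m\to\R_+$ such that $F(0,x_0)=1$ and, for all $u\in U$,
\begin{equation}\label{Barrier}
(\partial_t+\Lu)F(t,x)\geq0\qquad\textnormal{whenever }e^{-ht}L(x)\leq r.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{1. Separation.} The set
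\[
S:=\set{(a,x,u)\in[0,1]\times\R^m\times U:\ aL(x)\leq r}
\]
is non-empty, and it is closed since $L$ is lower semi-continuous. For $s\in\R$, let
\[
K_s:=\set{\gamma\in\mathcal P(S):\ \int\abs x^4d\gamma\leq M+s}.
\]
Each $K_s$ is tight by Markov's inequality, and closed because $\int\abs x^4d\gamma=\sup_j\int\min\{\abs x^4,j\}d\gamma$. Hence it is compact.

Since $r<V(x_0)$, no element of $K_0$ belongs to $\Theta(1,x_0)$. In other words, the open sets $\set{\gamma:\int\B\phi\,d\gamma\neq0}$, with $\phi\in C_b^1(\R^{m+1})$, cover $K_0$. Let $\phi_1,\dots,\phi_n$ correspond to a finite subcover. Then the non-empty convex set
\[
D:=\set{\pr{\int\B\phi_1\,d\gamma,\dots,\int\B\phi_n\,d\gamma,\ s}:\ s\in\R,\ \gamma\in K_s}\subset\R^{n+1}
\]
does not contain the origin. It is closed: if $\gamma_j\in K_{s_j}$ and $s_j\to s$, then a subsequence of $(\gamma_j)$ converges to an element of $\bigcap_{\varepsilon>0}K_{s+\varepsilon}=K_s$, and the integrals of the $\B\phi_i$ converge along it.

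Separating $D$ strictly from the origin and rescaling, we find $(\xi,\mu)\in\R^n\times\R$ such that $\scal{\xi,z}+\mu s\geq3$ for all $(z,s)\in D$. Since $s$ can be increased at will, $\mu\geq0$. Since $s\geq-M$ on $D$, replacing $\mu$ with $\mu+\frac1{1+M}$ ensures that $\mu>0$ and $\scal{\xi,z}+\mu s\geq2$ on $D$. We apply this to the Dirac mass at $(a,x,u)\in S$, with $s=\abs x^4-M$. For $\phi:=\sum_i\xi_i\phi_i$, we obtain
\begin{equation}\label{Sep}
\B\phi(a,x,u)+\mu\pr{\abs x^4-M}\geq2\qquad\textnormal{on }S.
\end{equation}

\noindent\textbf{2. Truncation.} Let $\Phi:=\phi-\mu k\ell$. By Proposition \ref{PropLyap} and \eqref{Sep}, we have $\B\Phi\geq2$ on $S$. Adding a constant to $\phi$ does not alter $\B\Phi$, so we may assume that $\Phi(1,x_0)=2$. The function
\[
G(t,x):=e^{-t}\Phi\pr{e^{-ht},x}-1,\qquad(t,x)\in\R_+\times\R^m,
\]
then satisfies $G(0,x_0)=1$ and
\[
(\partial_t+\Lu)G(t,x)=e^{-t}\pp{\B\Phi\pr{e^{-ht},x,u}-2}\geq0\qquad\textnormal{whenever }e^{-ht}L(x)\leq r.
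\]
The set $\set{G>0}$ is bounded, since $e^t+\mu k\abs x^4<\sup\phi$ on it. Therefore $F:=(G^+)^2$ is a non-negative, compactly supported $C^1$ function with $F(0,x_0)=1$. We use the chain rule for the derivatives, and the convexity inequality $(\beta^+)^2-(\alpha^+)^2\geq2\alpha^+(\beta-\alpha)$ for the jump term, to get
\[
(\partial_t+\Lu)F\geq2G^+\,(\partial_t+\Lu)G.
\]
This proves \eqref{Barrier}.
\end{proof}

\subsection{Step 3. From the Barrier to Subsolutions}

\begin{proposition}\label{PropLaplace}
Let $r$ and $F$ be as in Proposition \ref{PropBarrier}. There exist constants $C,c>0$ such that, for every $q>1$, the function
\begin{equation}\label{psiq}
\psi_q(x):=\pr{\frac{r^q}{2C}\int_0^\infty e^{(1+qh)t}F(t,x)\,dt+\frac{\underline L^q}{2(1+qh)}}^{\frac1q}
\end{equation}
belongs to $\Sub_q$ and satisfies $\psi_q(x_0)\geq c^{1/q}r$.
\end{proposition}

\begin{proof}
The function $(\partial_t+\Lu)F$ is bounded and vanishes for large $t$, uniformly in $(x,u)$. Hence it is bounded from below by $-Ce^{-2t}$, for some $C>0$. It follows that, for all $q>1$ and all $(t,x,u)$,
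\begin{equation}\label{Key}
(\partial_t+\Lu)F(t,x)\geq-Ce^{-2t}\pr{\frac{e^{-ht}L(x)}r}^q.
\end{equation}
Indeed, either the ratio in parentheses exceeds $1$, or the left-hand side is non-negative by \eqref{Barrier}.

Let $v(x):=\int_0^\infty e^{(1+qh)t}F(t,x)dt$. As $F$ is $C^1$ with compact support, so is $v$, and $\Lu$ commutes with the integral. An integration by parts in $t$, followed by $F\geq0$ and \eqref{Key}, gives
\begin{align*}
\Lu v(x)-(1+qh)v(x)&=F(0,x)+\int_0^\infty e^{(1+qh)t}(\partial_t+\Lu)F(t,x)\,dt\\
&\geq-\frac C{r^q}L^q(x)\int_0^\infty e^{-t}dt=-\frac C{r^q}L^q(x).
\end{align*}
Thus $r^qv/C$ satisfies \eqref{Lin}. So does the constant $\underline L^q/(1+qh)$, and therefore so does their average $\psi_q^q$. The function $\psi_q$ is positive, of class $C^1$ and constant outside a compact set, whence $\psi_q\in\Sub_q$. Finally,
\[
\psi_q^q(x_0)\geq c\,r^q,\qquad\textnormal{with }c:=\frac1{2C}\int_0^\infty F(t,x_0)\,dt,
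\]
and $c>0$ because $F$ is continuous and non-negative, with $F(0,x_0)=1$.
\end{proof}

The proof of Theorem \ref{ThMain} is now complete.

\subsection{Scope and Limits of the Argument}\label{SecScope}

\noindent\textbf{The relaxed $\LL^q$ values.} By Proposition \ref{PropWeak}, the value $\inf_{\gamma\in\Theta(1,x_0)}\norm{aL(x)}_{\LL^q(d\gamma)}$ lies between $d_q$ and $V(x_0)$. Its convergence to $V(x_0)$, which is an ingredient of the proof in \cite{GLW}, is here a consequence of Theorem \ref{ThMain}.

\smallskip
\noindent\textbf{The intensity and the moment bound.} The condition $\lambda<1$ and the values of $k>0$ and $M$ are only used through Proposition \ref{PropLyap}. For an arbitrary $\lambda\geq0$, its conclusion holds with $k=2$ and every sufficiently large $M$ (see the Appendix). Theorem \ref{ThMain} therefore holds for every intensity, provided that such an $M$ is used in \eqref{Theta}. Moreover, Step 1 does not use the moment constraint, so deleting this constraint leaves $V$ unchanged.

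\smallskip
\noindent\textbf{Other results of \cite{GLW}.} Like \cite[Theorem 7]{GLW}, our theorem concerns the relaxed value \eqref{V}. The representation of relaxed measures through trajectories, the exact duality at a fixed $q$ and the viscosity characterization of $V$ \cite[Theorems 4, 8 and 15]{GLW} are separate statements, which we neither use nor reprove.

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{PropLyap}]
For $s,b\geq0$, the convexity of the fourth power, with weights $\frac78$ and $\frac18$, gives $(s+b)^4\leq\pr{\frac87}^3s^4+8^3b^4$. Since $\pr{\frac87}^3<\frac32$ and $8^3<5^4$, we have
\begin{equation}\label{Quartic}
4s^3b\leq(s+b)^4-s^4\leq\tfrac12s^4+5^4b^4.
\end{equation}
We use this with $s=\abs x$, first for $b=\norm f_0$ and then for $b=\norm g_0(y)$. As $\lambda<1$,
\begin{align*}
\Lu\ell&\leq4\abs x^3\norm f_0+\lambda\int_\R\pp{\pr{\abs x+\norm g_0(y)}^4-\abs x^4}\PC(dy)\\
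&\leq\frac{1+\lambda}2\abs x^4+5^4\pr{\norm f_0^4+\int_\R\norm g_0^4(y)\PC(dy)}.
\end{align*}
Hence $\B\ell=\abs{x_0}^4-\abs x^4+\Lu\ell\leq k^{-2}M-k^{-1}\abs x^4$, and the conclusion follows from $k\geq1$.
\end{proof}

For an arbitrary $\lambda\geq0$, a first weight closer to $1$ gives \eqref{Quartic} with $\frac1{2(1+\lambda)}$ in place of $\frac12$ and a constant depending on $\lambda$ in place of $5^4$. The same computation yields $\B\ell\leq C'-\frac12\abs x^4$, where $C'$ does not depend on $(a,x,u)$. This is the inequality of Proposition \ref{PropLyap} with $k=2$ and any $M\geq2C'$.

\end{document}
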